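# Instance-Optimal Domain Scores for LLM Benchmarking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leaderboards score $N$ Large Language Models (LLMs) on $T$ domains with $J_1,\dots,J_T$ items. For a multi-domain item response model, Xie, Xu, Feng and Chen (2026) estimate the trait of domain $t$ at the rate $[(N\wedge J)^{-1/2}+h]\wedge(N\wedge J_t)^{-1/2}$. Here $J=\sum_tJ_t$, and $h$ is the largest distance between a domain trait and a general trait. We replace this rate by a smaller quantity $r_t$, the error of the best linear combination of all domains, which depends on the whole correlation matrix of the traits. When $N\gtrsim\log J$ and the domains are not too small for their number, one estimator attains $r_t$ without knowing that matrix, up to an explicit cost of learning it. We show that $r_t$ is a local minimax lower bound at every interior trait configuration, and that the learning cost cannot be dropped. With no condition on $N$, $T$ or the domain sizes, we also obtain the rate $[J^{-1/2}+h]\wedge J_t^{-1/2}+e^{-c_1N}$. A term exponential in $N$ is unavoidable.

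**Keywords:** item response theory, multi-task learning, subscore augmentation, local minimax rate, incidental parameters

## 1 Introduction

A benchmark subject often has only one or two hundred items, so its scores are noisy. Scores in different subjects are strongly correlated, and one would like to know how much each subject can gain from the others. Xie et al. (2026) study this question in a multi-domain two-parameter logistic (2PL) model. Their Theorem 1 assumes bounded parameters and domains of comparable size. It states that a penalized likelihood estimator has, for every domain $t$, a root mean squared error of order at most

$$\Big[\sqrt{\frac1{N\wedge J}}+h\Big]\wedge\sqrt{\frac1{N\wedge J_t}},\tag{1}$$

with probability at least $1-K\sum_t\{(N+J_t)^{-1}+(NJ_t)^{-1}\}$. The bound has two limitations. First, $h$ is a maximum over domains, so one atypical domain removes the guaranteed gain for all of them. Second, the bound never falls below $N^{-1/2}$, however many items are used.

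This paper makes two contributions. The main one replaces (1) by a rate $r_t$ that is specific to the domain and to the trait configuration. It covers a single general trait, clusters of subjects, several factors and atypical domains, with one estimator and a matching lower bound. The second contribution strengthens (1) in every regime where it was proved: $N^{-1/2}$ becomes $e^{-c_1N}$, and the condition on domain sizes is removed. Both results concern new estimators. We make no new claim about the penalized likelihood estimator.

Three lines of research are relevant.

1. **Subscore Augmentation.** Predicting a true subscore linearly from all observed subscores is standard in psychometrics (Wainer et al., 2001; Haberman, 2008). Our $r_t^2$ is the error formula of that method. For a Gaussian mean matrix, the corresponding empirical Bayes rule is due to Efron and Morris (1972), and Matsuda and Strawderman (2022) study its matrix-valued risk. These results start from unbiased measurements of the quantities of interest. In the 2PL model the traits must first be recovered through unknown nonlinear item curves, and the resulting biases need not average out across domains.

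2. **Generalized Latent Factor Models and Bias Correction.** Chen et al. (2020) obtain the single-domain rate $(N\wedge J)^{-1/2}$ and note that it does not match their lower bound when $N=o(J)$. Huang and Gu (2026) analyze gradient descent and leave sharp rates for unbalanced dimensions open. Cong et al. (2026) study the item-rich regime empirically, and transfer learning for these models is considered in arXiv:2612.16136. High-order corrections of incidental parameter bias appear in Dhaene and Weidner (2023) and Beyhum et al. (2026). Our correction truncates the classical inversion formula for unbiased estimation in exponential families (Washio et al., 1956) near the saddlepoint (Daniels, 1954). Its analysis uses the Gaussian-damped sinc kernel of Qian (2003).

3. **Multi-task Learning.** Adaptation to an unknown similarity radius is developed by Duan and Wang (2023) and Tian et al. (2025). Blanchard et al. (2024) give task-specific bounds for convex combinations of sample means, and Cai et al. (2026) give sharp rates for shared subspaces in linear regression. We borrow the idea of learning a subspace from the other tasks and refitting within it. Our refit solves a monotone estimating equation, as Juditsky and Nemirovski (2019) do for generalized linear models.

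Section 2 states the research questions. Section 3 defines the rate and the estimator, Section 4 gives the theory, and Section 5 discusses what remains open. All proofs are in the Supplementary Materials.

## 2 Benchmark Structure and Research Questions

The MMLU data analyzed by Xie et al. (2026) have $N=4{,}272$ LLMs and $J=13{,}232$ items in $T=56$ subjects, with $91\le J_t\le1{,}534$. The fitted sines between subject traits and the general trait have median $0.106$ and maximum $0.749$. Several quantitative subjects depart from the general trait in a common direction.

With $h=0.749$, the minimum in (1) equals $J_t^{-1/2}$ for every subject. The bound then guarantees no gain over scoring the subjects separately, although most of them are nearly collinear.

This raises two questions. Given the actual correlations among the traits, how accurately can each domain be measured? Can that accuracy be reached when the correlations and the item parameters are all unknown?

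## 3 Proposed Method

### 3.1 The Multi-domain Model and a Domain-Specific Rate

Write $\sigma(x)=1/(1+e^{-x})$, applied entrywise to vectors. For $u,v\in\mathbb R^N$, put $\langle u,v\rangle_N=u^\top v/N$ and $\|v\|_N=\|v\|_2/\sqrt N$. Let

$$\mathcal S_C=\{\theta\in\mathbb R^N:\ \mathbf 1^\top\theta=0,\ \|\theta\|_N=1,\ \|\theta\|_\infty\le C\},$$

and likewise for other subscripts.

**Multi-domain model.** The binary responses $y_{itj}$ are independent, with

$$\Pr(y_{itj}=1)=\sigma(a^*_{tj}\theta^*_{it}+d^*_{tj}),\qquad i\le N,\ t\le T,\ j\le J_t.$$

The trait matrix is $\Theta^*=(\theta_1^*,\dots,\theta_T^*)$, with columns in $\mathcal S_C$. Its correlation matrix is $\Sigma^*=\Theta^{*\top}\Theta^*/N$.

**Domain-specific rate.** Define

$$r_t^2=\min_{w\in\mathbb R^T}\Big\{\|\theta_t^*-\Theta^*w\|_N^2+\sum_{s=1}^T\frac{w_s^2}{J_s}\Big\},\qquad k=\sum_{t=1}^TJ_tr_t^2.\tag{2}$$

If each $\theta_s^*$ were observed with independent unbiased noise of variance $1/J_s$, then $r_t^2$ would be the risk of the best linear combination of these observations.

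Let $D=\operatorname{diag}(J_1,\dots,J_T)$ and $\Gamma=D^{1/2}\Sigma^*D^{1/2}$. Solving (2) gives $J_tr_t^2=[\Gamma(I+\Gamma)^{-1}]_{tt}$. For invertible $\Sigma^*$ this reads

$$r_t^2=\big[(\Sigma^{*-1}+D)^{-1}\big]_{tt}.$$

Thus $k=\operatorname{tr}\{\Gamma(I+\Gamma)^{-1}\}$ is an effective number of factors. It is at most $\operatorname{rank}\Theta^*$, and $\Gamma$ has at most $2k$ eigenvalues above one.

### 3.2 Proposed Estimator

The construction uses the constants $C$ and $c$ of Assumption 1 below. Put

$$c_0=\sigma'(3C^2)\,c/C,\qquad B=4C/c_0,\qquad R=2B/\sigma(-3C^2).$$

Fix sufficiently small constants $\delta,\eta>0$ that depend only on $C$ and $c$. Write $Q_\delta=[-\delta,\delta]^2$, and let $|\cdot|$ be the Euclidean norm on $\mathbb R^2$ or $\mathbb C^2$.

**Corrected response probabilities.** For $\theta\in\mathcal S_B$, let $X_\theta=(\theta,\mathbf 1)$, so that $X_\theta^\top X_\theta=NI_2$. Define

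$$\kappa_\theta(z)=\frac1N\sum_{i=1}^N\log(1+e^{\theta_iz_1+z_2}),\qquad f_x(z)=\sigma(xz_1+z_2),$$

$$b_\theta(\mu)=\operatorname*{arg\,min}_{b\in\mathbb R^2}\big\{\kappa_\theta(b)-\mu^\top b+(|b|-R-1)_+^4\big\}.$$

For an item with response vector $y$, the point $b_\theta(X_\theta^\top y/N)$ is its logistic regression fit on $\theta$, kept bounded by the penalty. With $\mathrm i=\sqrt{-1}$, let

$$\phi_\theta(b,u)=\kappa_\theta(b+\mathrm iu)-\kappa_\theta(b)-\mathrm iu^\top\nabla\kappa_\theta(b).$$

The corrected fitted probabilities are

$$\hat p_i(y;\theta)=g_\theta\big(\theta_i,\,b_\theta(X_\theta^\top y/N)\big),\qquad g_\theta(x,b)=\frac{\int_{Q_\delta}f_x(b+\mathrm iu)\,e^{N\phi_\theta(b,u)}\,du}{\int_{Q_\delta}e^{N\phi_\theta(b,u)}\,du}.\tag{3}$$

They are real, by the symmetry $u\mapsto-u$.

**Fitting a set of items.** Let $A$ be a union of domains, with $n$ items, response vectors $y_j$ and mean response vector $\bar y_A$. Define

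$$G_A(\theta)=\bar y_A-\frac1n\sum_{j\in A}\hat p(y_j;\theta),$$

$$\mathcal K_A=\{\theta:\ \mathbf 1^\top\theta=0,\ \langle\bar y_A,\theta\rangle_N=1,\ \|\theta\|_\infty\le B\}.$$

The set $\mathcal K_A$ is convex. Its elements satisfy $\|\theta\|_N\ge1$, so $\bar\theta=\theta/\|\theta\|_N$ lies in $\mathcal S_B$. Given an orthogonal projection matrix $P$, start anywhere in $\mathcal K_A$ and iterate

$$\theta^{(m+1)}=\operatorname{Proj}_{\mathcal K_A}\Big[P\big\{\theta^{(m)}+\eta\,G_A(\bar\theta^{(m)})\big\}\Big].\tag{4}$$

The output is $\hat\theta(A,P)=\bar\theta^{(N)}$. If $\mathcal K_A$ is empty or $N<\delta^{-2}$, the output is a fixed vector with $\|\cdot\|_N=1$.

**Borrowing across domains.** Let $A_t$ be the items of domain $t$, and let $\tau,\lambda>0$ be tuning parameters.

1. Compute the single-domain estimates $\hat\theta_s^0=\hat\theta(A_s,I)$.
2. Form the matrix with columns $\sqrt{J_s/N}\,\hat\theta_s^0$, $s\ne t$. Let $P_t$ project onto its left singular vectors with singular values above $\tau$. Compute $\tilde\theta_t=\hat\theta(A_t,P_t)$.
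3. Set $\hat\theta_t=\tilde\theta_t$ if $\|\tilde\theta_t-\hat\theta_t^0\|_N\le\lambda/\sqrt{J_t}$, and $\hat\theta_t=\hat\theta_t^0$ otherwise.

The procedure needs only convex programs, two-dimensional integrals and singular value decompositions.

We also use a simpler variant. It replaces $\tilde\theta_t$ in Step 3 by the pooled fit $\hat\theta_G=\hat\theta(A_1\cup\dots\cup A_T,I)$. We denote its output by $\check\theta_t$.

## 4 Theoretical Properties

The symbols $K$ and $c_1$ denote positive constants that depend only on $C$, $c$ and the tuning constants. They may change from line to line, and $x\lesssim y$ means $x\le Ky$. We write

$$V=1+\sum_{t=1}^T\frac1{N\wedge J_t}.$$

**Assumption 1.** For all $t$ and $j$, we have $\theta_t^*\in\mathcal S_C$, $0\le a_{tj}^*\le C$, $|d_{tj}^*|\le C$ and $\|a_t^*\|_2^2\ge cJ_t$, where $c>0$.

**Assumption 2.** For a sufficiently large constant $K_0$, we have $\min_tJ_t\ge K_0$ and $N\ge K_0\log J$.

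**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $\lambda$ and $\tau/\sqrt V$ be sufficiently large constants. For every $1\le L\le\sqrt N$, with probability at least $1-KTe^{-L}$, for all $t=1,\dots,T$,*

$$\frac{\|\hat\theta_t-\theta_t^*\|_2}{\sqrt N}\lesssim\Bigg[\sqrt V\,r_t+\sqrt{\frac{k+L}{NJ_t}}\Bigg]\wedge\sqrt{\frac1{J_t}}.$$

The second term in the brackets is the cost of learning about $k$ loadings from the $NJ_t$ responses of domain $t$.

To compare the first term with (1), let $S$ be any nonempty set of domains and put $J_S=\sum_{s\in S}J_s$. Then

$$\frac1{1+J}\le r_t^2\le\frac1{J_S}+\max_{s\in S}\|\theta_s^*-\theta_t^*\|_N^2.\tag{5}$$

For the upper bound, take $w_s=J_s/J_S$ on $S$ and zero elsewhere. For the lower bound, the objective in (2) is at least $(1-\|w\|_1)_+^2+\|w\|_1^2/J$.

Now let $\theta_G^*\in\mathcal S_C$ satisfy $\langle\theta_G^*,\theta_t^*\rangle_N\ge0$ for all $t$, and put $h=\max_t\sin(\theta_G^*,\theta_t^*)$. Under their assumptions, the general trait of Xie et al. is such a vector. Since $\|\theta_t^*-\theta_G^*\|_N\le\sqrt2\,h$, (5) gives

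$$r_t^2\le(J^{-1}+8h^2)\wedge J_t^{-1}.$$

So $r_t$ is never of larger order than (1). If the domain sizes are comparable and $T\lesssim N$, the same holds for $\sqrt{k/(NJ_t)}$, because $k/(NJ_t)\lesssim(T/N)\max_sr_s^2$.

The gain can be large even when $N\ge J$. Take domains of equal size, with $V\lesssim1$ and $TL\lesssim N$.

- Suppose one third of the domains share one trait, the rest share another, and the two traits have correlation $1/2$. Then (1) is at least of order $\sqrt{T/J}$. Theorem 1 gives $1/\sqrt J$ for every domain.
- Suppose the traits span $q$ dimensions, with no two of them required to be close. The squared error averaged over domains is then $O(q/J)$, whatever the value of $h$.

The main step in the proof is to show that the single-domain errors add up like independent noise.

**Proposition 1.** *Under Assumptions 1 and 2, with probability at least $1-KTe^{-\sqrt N}$, for all $w\in\mathbb R^T$,*

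$$\Big\|\sum_sw_s(\hat\theta_s^0-\theta_s^*)\Big\|_N^2\lesssim V\sum_s\frac{w_s^2}{J_s}.$$

The triangle inequality would give the factor $T$ in place of $V$, which would cancel the gain from borrowing.

We next comment on the conditions. Assumption 1 is contained in the first assumption of Xie et al., and their balance condition is not needed. The factor $V$ accounts for the second-order errors of the single-domain fits. It is bounded when $T\lesssim N\wedge\min_tJ_t$, and $V<1.62$ for MMLU. By (5), the learning cost is $O(r_t)$ when $L\lesssim T$ and $TJ\lesssim NJ_t$. For MMLU, $TJ/(NJ_t)<2$ in every subject.

For the lower bounds, let $\mathcal N(\Theta^*)$ be the set of matrices $\Theta$ with columns in $\mathcal S_C$ such that

$$\tfrac12\Sigma^*\preceq\Lambda(\Theta^\top\Theta/N)\Lambda\preceq2\Sigma^*\quad\text{for some positive diagonal }\Lambda.$$

These matrices have nearly the same correlation structure as $\Theta^*$. Replacing $w_s$ by $w_s\Lambda_{ss}/\Lambda_{tt}$ in (2) shows that $r_t(\Theta)\le2r_t$ and $k(\Theta)\le4k$ on this set.

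We say that a family of parameters *forces error $\rho$ in domain $t$* if, for every estimator $\hat\theta$, some member of the family has $\Pr(\|\hat\theta-\theta_t\|_N\ge\rho)\ge1/7$.

**Theorem 2.** *In (a) and (b), let $N\ge3$ and let Assumption 1 hold with all $\theta_s^*\in\mathcal S_{C'}$ for some $C'<C$. In these two parts the item parameters are fixed and known, and the constants may depend on $C'$.*

*(a) For every such $\Theta^*$ and every $t$, the family $\mathcal N(\Theta^*)$ forces error $c_1r_t$ in domain $t$.*

*(b) Let $1\le q\le(T-2)\wedge(N/3)$ be an integer. There is a family of trait matrices with $k\le q+1$ and $r_1^2\le Kq^2/\min_{s\ge2}J_s$ that forces error $c_1\sqrt{q/(NJ_1)}$ in domain 1.*

*(c) Let $C>1$, $c<C^2$ and $N\ge K$. For any $T$ and any domain sizes, the parameters that satisfy Assumption 1 with $\theta_1^*=\dots=\theta_T^*$ force error $e^{-KN}$ in every domain.*

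Suppose Assumption 2 holds, $V\lesssim1$ and $NJ_tr_t^2\gtrsim k+\log(2T)$. Then Theorems 1 and 2(a) show that $r_t$ is the minimax rate over $\mathcal N(\Theta^*)$, and one estimator attains it for all such $\Theta^*$. Part (b) shows that the term $\sqrt{k/(NJ_t)}$ cannot be dropped, since $r_1$ is negligible there when the other domains are large. Part (c), with $T=1$, shows that the condition $N\gtrsim\log J$ is necessary.

The last theorem needs neither Assumption 2 nor a bound on $V$.

**Theorem 3.** *Suppose Assumption 1 holds, and let $\theta_G^*$ and $h$ be as above. Let $\nu\ge1$, and let $\lambda/\sqrt\nu$ be a sufficiently large constant. With probability at least $1-KTe^{-\nu N}$, for all $t$,*

$$\frac{\|\check\theta_t-\theta_t^*\|_2}{\sqrt N}\lesssim\Big\{\Big[\sqrt{\frac\nu J}+h\Big]\wedge\sqrt{\frac\nu{J_t}}\Big\}+e^{-c_1N},$$

*and $\|\hat\theta_G-\theta_G^*\|_2/\sqrt N\lesssim\sqrt{\nu/J}+h+e^{-c_1N}$.*

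To recover (1), put $J_{\max}=\max_tJ_t$ and $\nu=1\vee N^{-1}\log(N+J_{\max})$. The failure probability is then at most $KT/(N+J_{\max})$. Since $\nu\le1+J_{\max}/N$, the bound is at most of order (1) when the domain sizes are comparable. With $\nu=1$, it is of smaller order than (1) whenever $N\to\infty$ and $[J^{-1/2}+h]\wedge J_t^{-1/2}=o(N^{-1/2})$.

## 5 Discussion

Under the conditions above, the accuracy available to a domain is given by the classical augmentation formula (2), even though the responses are binary and the items are uncalibrated. No general trait or factor structure has to be specified.

Three questions remain open. First, Theorem 1 loses the factor $\sqrt V$ when there are very many small domains, and we do not know the optimal domain-specific rate in that regime. Second, the exponents in Theorems 2(c) and 3 are both linear in $N$, but their constants differ. Third, our tuning constants come from worst-case bounds. We report no numerical results, and practical use would require data-driven choices.

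## Supplementary Materials

Section A.1 bounds the bias of (3), and Section A.2 analyzes the iteration (4). Sections A.3 and A.4 prove the upper bounds, and Section A.5 proves the lower bounds.

In A.1–A.4 we assume $N\ge\delta^{-2}$. This follows from Assumption 2, and Theorem 3 is trivial for bounded $N$. Powers of $N$ are absorbed into terms $O(e^{-c_1N})$. Assumption 1 implies $C\ge1$ and $c_0<1$. It also implies that the average of $a_j^*$ over any union of domains is at least $c/C$.

### A.1 Bias of the Corrected Probabilities

Let $\mathbb B=\{b\in\mathbb R^2:|b|\le R+2\}$, and let $\Omega_r$ be its open $r$-neighborhood in $\mathbb C^2$. Throughout, $\theta\in\mathcal S_B$ and $|x|\le B$. Lipschitz continuity in $\theta$ refers to $\|\cdot\|_N$.

On $\Omega_{1/(2B)}$ we have $|\operatorname{Im}(xz_1+z_2)|<1$. So $\kappa_\theta$ and $f_x$ are holomorphic there. They and their derivatives up to order three are bounded and Lipschitz in $\theta$ and $x$. We take $\delta\le1/(8B)$. On $\mathbb B$,

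$$m_0I\preceq\nabla^2\kappa_\theta\preceq I/4,\qquad m_0=\sigma'(2B(R+2)).$$

**Lemma A.1.** *(i) For $|\mu|\le2$, we have $b_\theta(\mu)\in\mathbb B$. Both $b_\theta(\mu)$ and $\nabla_\mu b_\theta(\mu)$ are bounded and $K$-Lipschitz in $(\theta,\mu)$.*

*(ii) The function $g_\theta(x,\cdot)$ is holomorphic and bounded by $K$ on $\Omega_\delta$. For $b\in\mathbb B$, the difference $g_\theta(x,b)-f_x(b)$ is $KN^{-1/2}$-Lipschitz in $(\theta,x,b)$.*

*Proof.* (i) Since $|\nabla\kappa_\theta|\le1$ on $\mathbb R^2$, the first-order condition gives $4(|b|-R-1)_+^3\le3$. Hence $b\in\mathbb B$. On $\mathbb B$ the objective is $m_0$-strongly convex, and its gradient is Lipschitz in $(\theta,\mu)$. So the minimizer is Lipschitz. Its derivative in $\mu$ is the inverse Hessian of the objective at the minimizer, which is also bounded and Lipschitz.

(ii) Let $b\in\Omega_\delta$, and let $H$ be the Hessian of $\kappa_\theta$ at the nearest point of $\mathbb B$. Taylor's formula gives $|\phi_\theta(b,u)+u^\top Hu/2|\le K\delta|u|^2$ on $Q_\delta$, with $K$ independent of $\delta$. For small $\delta$ it follows that $\operatorname{Re}\phi_\theta\le-m_0|u|^2/4$.

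We use the inequality $|e^z-e^{z'}|\le|z-z'|e^{\operatorname{Re}z\vee\operatorname{Re}z'}$. It shows that the denominator $I_0$ in (3) is within $K\delta/N$ of $\int_{Q_\delta}e^{-Nu^\top Hu/2}du$. Restricting to $Q_{1/\sqrt N}$ shows that this integral is at least $3/N$. Thus $|I_0|\ge1/N$ for small $\delta$.

We have $g_\theta-f_x=I_1/I_0$, where

$$I_1=\int_{Q_\delta}\{f_x(b+\mathrm iu)-f_x(b)\}e^{N\phi_\theta(b,u)}du=O(N^{-3/2}).$$

Hence $|g_\theta-f_x|\le KN^{-1/2}$ on $\Omega_\delta$. Cauchy's estimate gives the Lipschitz bound in $b$.

A change of size $\epsilon$ in $(\theta,x)$ changes $\phi_\theta$ by at most $K\epsilon|u|^2$, and the term in braces by at most $K\epsilon|u|$. It therefore changes $I_0$ by $O(\epsilon/N)$ and $I_1$ by $O(\epsilon N^{-3/2})$. The ratio changes by $O(\epsilon N^{-1/2})$. ∎

Define the Dirichlet kernel

$$\mathcal D_\rho(u)=\prod_{l=1}^2\frac{\sin(N\rho u_l)}{\pi u_l}=\Big(\frac N{2\pi}\Big)^2\int_{Q_\rho}e^{\mathrm iNu^\top v}\,dv.$$

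**Lemma A.2.** *Fix $\rho,r\in(0,1]$ and a rectangle $Q$ with sides parallel to the axes and $Q_r\subset Q\subset Q_1$. Let $U$ be holomorphic near $Q+\mathrm iQ_r$, with $|U(u+\mathrm iv)|\le K\exp\{N(|v|^2-m_0|u|^2/4)\}$ on that set. Then*

$$\int_QU(u)\mathcal D_\rho(u)\,du=U(0)+O(e^{-c_1N}),$$

*with constants that also depend on $\rho$ and $r$.*

*Proof.* Consider one variable first. Write the kernel as $(e^{\mathrm iN\rho u}-e^{-\mathrm iN\rho u})/(2\pi\mathrm iu)$ and take principal values. Close the contour by a rectangle of height $v_0=r\wedge(\rho/2)$, above the axis for the first term and below it for the second. The pole contributes $U(0)/2$ to each term.

The integrand is $O(e^{-N\rho v_0/2})$ on the new horizontal sides and $O(e^{-Nm_0r^2/4})$ on the vertical sides. This proves the one-variable statement. Apply it in $u_1$ and then in $u_2$, using that the one-variable kernel is bounded by $N$. ∎

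**Lemma A.3.** *Let $|\beta|\le R$, and let $y$ have independent Bernoulli entries with mean vector $\sigma(X_\theta\beta)$. Then $\|\mathbb E\,\hat p(y;\theta)-\sigma(X_\theta\beta)\|_\infty\le Ke^{-c_1N}$.*

*Proof.* Fix $x=\theta_i$. Put $f=f_x$, $S=X_\theta^\top y/N$, $\mu_0=\mathbb ES=\nabla\kappa_\theta(\beta)$ and $g(\mu)=g_\theta(x,b_\theta(\mu))$. Write $\approx$ for equality up to $O(e^{-c_1N})$. We must show that $\mathbb Eg(S)\approx f(\beta)$.

Let $H=\nabla^2\kappa_\theta(\beta)$, and let $\rho$ be a constant that is small relative to $\delta$. For complex $\mu$ with $|\mu-\mu_0|<2\rho$, the map $z\mapsto z-H^{-1}\{\nabla\kappa_\theta(z)-\mu\}$ is a $\tfrac12$-contraction of the complex ball $|z-\beta|\le\delta/2$ into itself. Its fixed point is holomorphic in $\mu$ and lies within $2|\mu-\mu_0|/m_0$ of $\beta$. For real $\mu$ it is real and the penalty vanishes there, so it equals $b_\theta(\mu)$. By Lemma A.1, $g$ extends to a bounded holomorphic function on $|\mu-\mu_0|<2\rho$.

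Put $\Phi(z)=\kappa_\theta(z)-\kappa_\theta(\beta)-(z-\beta)^\top\mu_0$. Taylor's formula gives

$$\operatorname{Re}\Phi(\beta+v+\mathrm iu)\le|v|^2-m_0|u|^2/4,\qquad u,v\in Q_\delta.\tag{A.1}$$

Define

$$q_f(\mu)=\Big(\frac N{2\pi}\Big)^2\int_{Q_\delta}f(\beta+\mathrm iu)\,e^{N\{\Phi(\beta+\mathrm iu)-\mathrm iu^\top(\mu-\mu_0)\}}\,du.$$

Define $q_1$ in the same way with $f$ replaced by $1$. Let $Q'=\mu_0+Q_\rho$.

*Step 1: $q_f\approx gq_1$ on $Q'$.* Fix $\mu\in Q'$ and put $v=b_\theta(\mu)-\beta$, so that $|v|\le K\rho$. Let

$$U(z)=\{f(z)-g(\mu)\}\,e^{N\{\Phi(z)-(z-\beta)^\top(\mu-\mu_0)\}},\qquad I(\alpha)=\int_{Q_\delta}U(\beta+\alpha v+\mathrm iu)\,du.$$

Then $q_f-gq_1=(N/2\pi)^2I(0)$. Since $\nabla\kappa_\theta(\beta+v)=\mu$, the exponent at $\alpha=1$ is $N\phi_\theta(\beta+v,u)$ plus a term free of $u$. So $I(1)=0$ by (3).

By holomorphy, the derivative of the integrand in $\alpha$ equals $-\mathrm iv^\top\nabla_u$ applied to it. Hence $I'(\alpha)$ is an integral over the boundary of $Q_\delta$. On that boundary, (A.1) gives $|U|\le Ke^{N(K\rho^2-m_0\delta^2/4)}$ for $0\le\alpha\le1$. This is exponentially small for small $\rho$, which proves the step.

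*Step 2: $\int_{Q'}q_f\approx f(\beta)$.* The integral equals $\int_{Q_\delta}f(\beta+\mathrm iu)e^{N\Phi(\beta+\mathrm iu)}\mathcal D_\rho(u)\,du$. Lemma A.2 applies by (A.1).

*Step 3: $\int_{Q'}gq_1\approx\mathbb Eg(S)$.* Let $\mathcal W(v)=\mathcal D_{\delta/2}(v)e^{-N|v|^2/2}$. Let $Z$ be centered Gaussian with covariance $I_2/N$, and put $\omega(u)=\Pr(u-Z\in Q_{\delta/2})$. Then

$$\mathbb E\,\mathcal W(S-\mu)=\Big(\frac N{2\pi}\Big)^2\int_{\mathbb R^2}\omega(u)\,\mathbb Ee^{\mathrm iNu^\top(S-\mu)}\,du.$$

On $Q_\delta$, the characteristic function in this display is the exponential in the definition of $q_1$. Three quantities are exponentially small:

- the integral of $\omega$ outside $Q_\delta$, by the Gaussian tail bound;
- the function $1-\omega$ on $Q_{\delta/4}$, for the same reason;
- the characteristic function on $Q_\delta\setminus Q_{\delta/4}$, by (A.1).

Hence $q_1(\mu)\approx\mathbb E\,\mathcal W(S-\mu)$, uniformly in real $\mu$.

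If $S\in\mu_0+Q_{\rho/2}$, apply Lemma A.2 with $U(u)=g(S+u)e^{-Nu^\top u/2}$, $Q=Q'-S$ and $r=\rho/2$. It gives $\int_{Q'}g(\mu)\mathcal W(S-\mu)\,d\mu\approx g(S)$. The opposite event has probability at most $4e^{-N\rho^2/2}$ by Hoeffding's inequality, and on it both sides are $O(N^2)$. Taking expectations proves the step.

The three steps give $\mathbb Eg(S)\approx f(\beta)$. ∎

### A.2 Contraction of the Iteration

This section is deterministic. Fix a union $A$ of domains with $n$ items, and a reference vector $\theta^\circ\in\mathcal S_{2C}$, which may depend on the data. Put $\beta_j=(a_j^*,d_j^*)^\top$ and $p_j^\circ=\sigma(X_{\theta^\circ}\beta_j)$. The log-odds of $p_j^\circ$ are bounded by $3C^2$. Define

$$\zeta(\theta^\circ)=N^{-1/2}+\sup_{\|v\|_N\le1}\frac1n\sum_{j\in A}|\langle v,y_j-p_j^\circ\rangle_N|.$$

For $\theta\in\mathcal S_B$, let

$$b_j(\theta)=b_\theta(X_\theta^\top p_j^\circ/N),\qquad\pi_j(\theta)=\sigma(X_\theta b_j(\theta)),\qquad F(\theta)=\frac1n\sum_{j\in A}\{p_j^\circ-\pi_j(\theta)\}.$$

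Since $b_j(\theta^\circ)=\beta_j$, Lemma A.1 shows that $|b_j(\theta)-\beta_j|$, $\|\pi_j(\theta)-p_j^\circ\|_N$ and $\|F(\theta)\|_N$ are all $O(\|\theta-\theta^\circ\|_N)$.

**Lemma A.4.** *For $\theta\in\mathcal S_B$,*

$$X_\theta^\top\{p_j^\circ-\pi_j(\theta)\}=0,\qquad\langle F(\theta),\theta^\circ\rangle_N\ge c_1\sin^2(\theta,\theta^\circ),\tag{A.2}$$

$$\|G_A(\theta)-G_A(\theta^\circ)-F(\theta)\|_N\le K\zeta(\theta^\circ)\,\|\theta-\theta^\circ\|_N.\tag{A.3}$$

*Proof.* Write $m=X_\theta b$, so that $\|m\|_N=|b|$ and $\|m\|_\infty\le2B|b|$. The objective that defines $b_j(\theta)$ is at least

$$\frac1N\sum_i\{\log(1+e^{m_i})-p_{ij}^\circ m_i\}\ge\frac{\sigma(-3C^2)}N\sum_i|m_i|\ge\frac{|b|}R.$$

Its value at zero is $\log2$. So $|b_j(\theta)|<R$ and the penalty is inactive. The first-order condition is the first part of (A.2).

Using that identity and the bound $\sigma'\ge m_0$ on the relevant range,

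$$a_j^*\langle p_j^\circ-\pi_j,\theta^\circ\rangle_N=\langle p_j^\circ-\pi_j,X_{\theta^\circ}\beta_j-X_\theta b_j\rangle_N\ge m_0\|X_{\theta^\circ}\beta_j-X_\theta b_j\|_N^2\ge m_0a_j^{*2}\sin^2(\theta,\theta^\circ).$$

If $a_j^*=0$, this shows that $\pi_j=p_j^\circ$. Otherwise divide by $a_j^*$. Averaging over $j$ completes (A.2).

For (A.3), put $e_j(\theta)=X_\theta^\top(y_j-p_j^\circ)/N$ and

$$\Psi_j(\theta,e)=\sigma\big(X_\theta\,b_\theta(X_\theta^\top p_j^\circ/N+e)\big),\qquad|e|\le1.$$

Then $\Psi_j(\theta,0)=\pi_j(\theta)$. By Lemma A.1(ii), $\hat p(y_j;\theta)-\Psi_j(\theta,e_j(\theta))$ is $KN^{-1/2}$-Lipschitz in $\theta$. By Lemma A.1(i), the derivatives of $\Psi_j$ in $e$ are bounded and Lipschitz in $\theta$, in the norm $\|\cdot\|_N$. Therefore

$$\begin{aligned}&\|\Psi_j(\theta,e_j(\theta))-\Psi_j(\theta,0)-\Psi_j(\theta^\circ,e_j(\theta^\circ))+\Psi_j(\theta^\circ,0)\|_N\\&\qquad\le K|e_j(\theta)-e_j(\theta^\circ)|+K|e_j(\theta^\circ)|\,\|\theta-\theta^\circ\|_N.\end{aligned}$$

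By the definition of $\zeta$, the average of the right side over $j$ is at most $K\zeta(\theta^\circ)\|\theta-\theta^\circ\|_N$. ∎

**Lemma A.5.** *There is a constant $\epsilon_0>0$ such that, if $\zeta(\theta^\circ)\le\epsilon_0$, then for every orthogonal projection $P$,*

$$\|\hat\theta(A,P)-\theta^\circ\|_N\lesssim\|(I-P)\theta^\circ\|_N+\|PG_A(\theta^\circ)\|_N+e^{-c_1N}.$$

*Proof.* We have

$$\langle p_j^\circ,\theta^\circ\rangle_N=\langle p_j^\circ-\sigma(d_j^*)\mathbf 1,\theta^\circ\rangle_N\ge\sigma'(3C^2)a_j^*.$$

So $\gamma=\langle\bar y_A,\theta^\circ\rangle_N$ lies in $[c_0/2,1]$ when $\epsilon_0\le c_0/2$. Hence $\theta^\dagger=\theta^\circ/\gamma$ belongs to $\mathcal K_A$.

Let $\theta\in\mathcal K_A$. Projection onto the unit ball is nonexpansive, so $\|\bar\theta-\theta^\circ\|_N\le\|\theta-\theta^\dagger\|_N$. For a bound in the other direction, write $\theta^\dagger=\alpha\theta+v$ with $v\perp\theta$. The inner product with $\bar y_A$ gives $|1-\alpha|\le\|v\|_N$. Thus

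$$\|\theta-\theta^\dagger\|_N\le(1+B)\|v\|_N\le K\sin(\bar\theta,\theta^\circ).$$

By (A.2), $F(\bar\theta)\perp\theta$ and $\langle F(\bar\theta),\theta^\dagger-\theta\rangle_N\ge c_1\|\theta-\theta^\dagger\|_N^2$. Put $U=G_A(\bar\theta)-G_A(\theta^\circ)$. For small $\epsilon_0$, (A.3) gives

$$\langle U,\theta^\dagger-\theta\rangle_N\ge c_1\|\theta-\theta^\dagger\|_N^2,\qquad\|U\|_N\le K\|\theta-\theta^\dagger\|_N.$$

For small $\eta$, expanding the square yields $\|\theta-\theta^\dagger+\eta U\|_N\le(1-c_1)\|\theta-\theta^\dagger\|_N$. Both projections in (4) are nonexpansive, so

$$\|\theta^{(m+1)}-\theta^\dagger\|_N\le(1-c_1)\|\theta^{(m)}-\theta^\dagger\|_N+\|(I-P)\theta^\dagger\|_N+\eta\|PG_A(\theta^\circ)\|_N.$$

Iterate $N$ times from an initial error of at most $2B$, and normalize. ∎

### A.3 Stochastic Bounds and Proof of Theorem 3

Call a random vector $z\in\mathbb R^m$ sub-Gaussian if $\mathbb Ee^{v^\top z}\le e^{K\|v\|_2^2}$ for all $v$. For such vectors, each of the following holds with probability at least $1-e^{-L}$.

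- **(G1)** $\|z\|_2^2\le K(m+L)$.
- **(G2)** An $m\times m'$ matrix with independent sub-Gaussian columns has squared spectral norm at most $K(m+m'+L)$.
- **(G3)** $\sum_iz_i^4\le K(m+L^2)$.

The first two follow from the standard net argument (Vershynin, 2018, Section 4.4).

For (G3), the $l$th largest $|z_i|$ is at most the largest signed average of $l$ coordinates. There are at most $(2em/l)^l$ such averages, each with variance proxy $K/l$. So its square is at most $K\{\log(2em/l)+L/l\}$, except with probability $e^{-L-l}$. Squaring again and summing over $l$ gives (G3).

**Lemma A.6.** *Let $\theta^\circ\in\mathcal S_C$ be nonrandom, and let $h^\circ$ be the maximum of $\|\theta_s^*-\theta^\circ\|_N$ over the domains in $A$. Put $\xi=G_A(\theta^\circ)-\mathbb EG_A(\theta^\circ)$. Then $\sqrt n\,\xi$ is sub-Gaussian, and*

$$\|\mathbb EG_A(\theta^\circ)\|_N\lesssim h^\circ+e^{-c_1N}.$$

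*For $\nu\ge1$, with probability at least $1-2e^{-\nu N}$,*

$$\zeta(\theta^\circ)\lesssim\sqrt{\nu/n}+N^{-1/2}+h^\circ,\qquad\|\hat\theta(A,I)-\theta^\circ\|_N\lesssim\sqrt{\nu/n}+h^\circ+e^{-c_1N}.\tag{A.4}$$

*Proof.* Lemma A.1 gives

$$\|\hat p(y;\theta^\circ)-\hat p(y';\theta^\circ)\|_\infty\le K\|y-y'\|_1/N.\tag{A.5}$$

So changing one response of LLM $i$ changes $v^\top G_A(\theta^\circ)$ by at most $(|v_i|+K\|v\|_2/\sqrt N)/n$. The squares of these $Nn$ bounds sum to at most $K\|v\|_2^2/n$. The bounded differences inequality (McDiarmid, 1989) bounds $\log\mathbb Ee^{v^\top\xi}$ by one eighth of that sum. This proves the first claim.

Let $p_j=\mathbb Ey_j$, so that $\|p_j-p_j^\circ\|_N\le Ch^\circ$. Couple $y_j$ with a vector $y_j^\circ$ of independent Bernoulli variables with mean $p_j^\circ$, in such a way that $\mathbb E\|y_j-y_j^\circ\|_1=\|p_j-p_j^\circ\|_1$. Then (A.5) and Lemma A.3 give the bound on $\mathbb EG_A(\theta^\circ)$.

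Let $E$ be the matrix with columns $y_j-p_j$. By the Cauchy–Schwarz inequality,

$$\zeta(\theta^\circ)\le N^{-1/2}+\|E\|_2/\sqrt{Nn}+Ch^\circ.$$

Now (G2) gives the first bound in (A.4), and (G1) gives $\|\xi\|_N\lesssim\sqrt{\nu/n}$.

If $\sqrt{\nu/n}+N^{-1/2}+h^\circ$ is below a small constant, Lemma A.5 with $P=I$ gives the second bound in (A.4). Otherwise the right side of that bound is at least a positive constant, while the left side is at most $2$. ∎

We next record the effect of Step 3. Put $\ell=\lambda/\sqrt{J_t}$. Suppose that $\hat\theta_t^0$ has error at most $\ell/2+\epsilon$, and that the competing estimate has error $\tilde e$. Then the output has error at most

$$\min(\tilde e,\ 3\ell/2)+2\epsilon.\tag{A.6}$$

Indeed, if the competitor is accepted, then $\tilde e\le3\ell/2+\epsilon$. If it is rejected, then $\tilde e>\ell/2-\epsilon$.

*Proof of Theorem 3.* Apply (A.4) to each $A_t$, with $\theta^\circ=\theta_t^*$ and $h^\circ=0$. Apply it also to all items, with $\theta^\circ=\theta_G^*$ and $h^\circ\le\sqrt2\,h$. The latter gives the bound for $\hat\theta_G$. Since $\|\theta_G^*-\theta_t^*\|_N\le\sqrt2\,h$, the bound for $\check\theta_t$ follows from (A.6) with $\epsilon=Ke^{-c_1N}$. ∎

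### A.4 Proofs of Proposition 1 and Theorem 1

Let $\xi_s$ be the vector $\xi$ of Lemma A.6 for $A=A_s$ and $\theta^\circ=\theta_s^*$. By Assumption 2, every term $e^{-c_1N}$ below is at most $J^{-1/2}$. We write $v^2$ for the entrywise square of $v$, and note that $\|v\|_N^2\le\|v^2\|_N$.

*Proof of Proposition 1.* By Lemma A.5, $\hat\theta_s^0$ is close to any approximate root of $G_{A_s}$ near $\theta_s^*$. We construct such a root that is nearly linear in $\xi_s$. In Steps 1 and 2, fix $s$ and write $n=J_s$ and $X=X_{\theta_s^*}$. The functions $F$, $b_j$ and $\pi_j$ are taken with reference vector $\theta_s^*$.

*Step 1: linearizing $F$.* Let $p_j=\sigma(X\beta_j)$, and define

$$W_j=\operatorname{diag}\sigma'(X\beta_j),\qquad L_j=I-W_jX(X^\top W_jX)^{-1}X^\top,\qquad H_s=\frac1n\sum_ja_j^*L_jW_j.$$

The matrices $L_j$ have bounded spectral norm. Each $L_jW_j$ is symmetric, satisfies $L_jW_jX=0$, and has the quadratic form $v^\top L_jW_jv=\min_b\|W_j^{1/2}(v-Xb)\|_2^2$.

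Hence $H_s$ vanishes on the column space of $X$, and its eigenvalues on the orthogonal complement lie in $[c_0,C]$. Let $\Pi_s$ project onto the column space of $X$. The pseudoinverse satisfies $H_sH_s^+=I-\Pi_s$.

Let $\theta=\theta_s^*+v\in\mathcal S_B$. Since $|b_j(\theta)-\beta_j|\lesssim\|v\|_N$, Taylor's formula gives

$$\pi_j(\theta)-p_j=W_j\{a_j^*v+X(b_j(\theta)-\beta_j)\}+O(\|v^2\|_N).$$

Here and below, vector remainders are measured in $\|\cdot\|_N$. By (A.2),

$$X^\top(\pi_j-p_j)/N=(X-X_\theta)^\top(\pi_j-p_j)/N=O(\|v\|_N^2).$$

So multiplication by $L_j$ changes $\pi_j-p_j$ by only $O(\|v\|_N^2)$. Multiply the expansion by $L_j$ and average over $j$ to obtain

$$F(\theta_s^*+v)=-H_sv+O(\|v^2\|_N).\tag{A.7}$$

*Step 2: an approximate root.* Put $\Delta_s=H_s^+\xi_s$. This vector is orthogonal to $\mathbf 1$ and $\theta_s^*$, and $\sqrt n\,\Delta_s$ is sub-Gaussian. By (G3) and (A.4), with probability at least $1-3e^{-\sqrt N}$,

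$$\|\Delta_s^2\|_N\lesssim1/n,\qquad\zeta(\theta_s^*)\lesssim(N\wedge n)^{-1/2}.$$

Work on this event. Let $\Delta'$ be $\Delta_s$ with its entries clipped to $[-1/4,1/4]$. Clipping moves an entry $x$ by at most $x^2$. So $\|\Delta'-\Delta_s\|_N\lesssim1/n$, and the mean $\bar\Delta'$ of the entries of $\Delta'$ is $O(1/n)$.

Put $\vartheta=\theta_s^*+\Delta'-\bar\Delta'\mathbf 1$ and $\theta^\circ=\vartheta/\|\vartheta\|_N$. We have $\|\vartheta\|_N\ge3/4$ and $\|\vartheta\|_\infty\le C+1/2$, so $\theta^\circ\in\mathcal S_{2C}$. Also $\|\vartheta\|_N=1+O(1/n)$, because $\Delta_s\perp\theta_s^*$. Thus $v=\theta^\circ-\theta_s^*$ satisfies $\|v-\Delta'\|_\infty\lesssim1/n$. It follows that

$$\|v-\Delta_s\|_N\lesssim1/n,\qquad\|v^2\|_N\lesssim1/n.$$

Put $\epsilon_s=\{n(N\wedge n)\}^{-1/2}+J^{-1/2}$, which is at least $1/n$. Lemma A.6, (A.3) and (A.7) give

$$G_{A_s}(\theta^\circ)=\xi_s-H_s\Delta_s+O(\epsilon_s)=\Pi_s\xi_s+O(\epsilon_s).$$

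Moreover, $\zeta(\theta^\circ)\le\zeta(\theta_s^*)+C\|v\|_N\le\epsilon_0$ when $K_0$ is large. Lemma A.5 with reference vector $\theta^\circ$ and $P=I$ now yields

$$\|\hat\theta_s^0-\theta_s^*-\Delta_s\|_N\lesssim\|\Pi_s\xi_s\|_N+\epsilon_s.\tag{A.8}$$

*Step 3: combining the domains.* Let $\mathcal E$ be the matrix with columns $\sqrt{J_s/N}\,(\hat\theta_s^0-\theta_s^*)$. The proposition is equivalent to $\|\mathcal E\|_2^2\lesssim V$. We use the following three bounds, of which the first two each fail with probability at most $e^{-N}$.

- The $\xi_s$ are independent. By (G2), the matrix with columns $\sqrt{J_s/N}\,\Delta_s$ has squared spectral norm $O(1+T/N)$.
- In orthonormal bases of the ranges of the $\Pi_s$, the vectors $\sqrt{J_s}\,\Pi_s\xi_s$ together form a sub-Gaussian vector in $\mathbb R^{2T}$. By (G1), $\sum_sJ_s\|\Pi_s\xi_s\|_N^2\lesssim1+T/N$.
- By the definition of $\epsilon_s$, we have $\sum_sJ_s\epsilon_s^2\le2V$.

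Bound the matrix of scaled remainders in (A.8) by its Frobenius norm. Since $1+T/N\le V$, we obtain $\|\mathcal E\|_2^2\lesssim V$. ∎

*Proof of Theorem 1.* Work on the event of Proposition 1, and on the events (A.4) for the single domains with $\nu=1$. Then $\|\mathcal E\|_2\le\tau-1$, and $\|\hat\theta_t^0-\theta_t^*\|_N\le\lambda/(2\sqrt{J_t})$ for all $t$. By (A.6) with $\epsilon=0$,

$$\|\hat\theta_t-\theta_t^*\|_N\lesssim\|\tilde\theta_t-\theta_t^*\|_N\wedge J_t^{-1/2}.\tag{A.9}$$

This proves the claim if $r_t^2>1/(4J_t)$. Assume from now on that $r_t^2\le1/(4J_t)$.

Let $M=\Theta^*D^{1/2}/\sqrt N$, so that $M^\top M=\Gamma$. Use the subscript $-t$ for deletion of column $t$. The matrix that defines $P_t$ is $M_{-t}+\mathcal E_{-t}$. By Weyl's inequality, the rank of $P_t$ is at most the number of singular values of $M$ above one. Hence

$$\operatorname{rank}P_t\le2k,\qquad\|(I-P_t)M_{-t}\|_2\le\tau+\|\mathcal E\|_2\le2\tau.$$

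Let $w$ attain the minimum in (2). Then $|w_t|\le\sqrt{J_t}\,r_t\le1/2$, and

$$(1-w_t)\theta_t^*=(\theta_t^*-\Theta^*w)+\sqrt N\,M_{-t}(D^{-1/2}w)_{-t}.$$

Both $\|\theta_t^*-\Theta^*w\|_N$ and $\|D^{-1/2}w\|_2$ are at most $r_t$. Therefore

$$\|(I-P_t)\theta_t^*\|_N\le2(1+2\tau)r_t\lesssim\sqrt V\,r_t.$$

The projection $P_t$ is independent of $\xi_t$. Apply (G1) conditionally on $P_t$. Outside an event of probability $e^{-L}$,

$$\|P_t\xi_t\|_N^2\lesssim\frac{\operatorname{rank}P_t+L}{NJ_t}.$$

Lemmas A.5 and A.6 with $\theta^\circ=\theta_t^*$ now give

$$\|\tilde\theta_t-\theta_t^*\|_N\lesssim\sqrt V\,r_t+\sqrt{\frac{k+L}{NJ_t}}+\frac1{\sqrt J}.$$

The last term is $O(r_t)$ by (5). Combine this with (A.9) and take a union bound over $t$. ∎

### A.5 Proof of Theorem 2

We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12). Consider laws indexed by $\omega\in\{\pm1\}^q$, and suppose that neighboring laws have Kullback–Leibler divergence at most $1/2$. Then every estimator of $\omega$ has expected Hamming error at least $q/4$ at some $\omega$. That error is at most $q$, so it is at least $q/8$ with probability at least $1/7$.

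Suppose also that $\|\theta_t^\omega-\theta_t^{\omega'}\|_N^2$ is at least $\rho^2$ times the Hamming distance. Rounding an estimator to the nearest $\theta_t^\omega$ shows that the family forces error $\rho\sqrt{q/32}$. To bound divergences, we use that Bernoulli laws with log-odds $m$ and $m'$ have divergence at most $(m-m')^2/8$.

*(a)* Let $w$ attain the minimum in (2), and put $\chi=\theta_t^*-\Theta^*w$. The first-order conditions are $\langle\theta_s^*,\chi\rangle_N=w_s/J_s$. They imply

$$r_t^2=\langle\chi,\chi+\Theta^*w\rangle_N=\langle\chi,\theta_t^*\rangle_N.$$

For a small constant $\epsilon\le1/4$, put $\alpha_s=\epsilon\langle\theta_s^*,\chi\rangle_N/r_t$. Then

$$\alpha_t=\epsilon r_t,\qquad\sum_sJ_s\alpha_s^2\le\epsilon^2,\qquad|\alpha^\top x|\le\epsilon\|\Theta^*x\|_N\quad\text{for all }x\in\mathbb R^T.\tag{A.10}$$

Take $q=\lfloor N/3\rfloor$ disjoint triples of LLMs. Choose a Euclidean unit vector $u_l$, supported on the $l$th triple, that is orthogonal to $\mathbf 1$ and $\theta_t^*$. Put $v_\omega=\sum_l\omega_lu_l$, so that $\|v_\omega\|_\infty\le1$. Let $\Theta^\omega$ be $\Theta^*+v_\omega\alpha^\top$ with its columns rescaled to $\|\cdot\|_N=1$.

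By (A.10), $\|(\Theta^*+v_\omega\alpha^\top)x\|_N$ lies between $(1-\epsilon)\|\Theta^*x\|_N$ and $(1+\epsilon)\|\Theta^*x\|_N$. The entries of $\Theta^\omega$ are bounded by $(C'+\epsilon)/(1-\epsilon)$, which is at most $C$ for small $\epsilon$. Hence $\Theta^\omega\in\mathcal N(\Theta^*)$.

Rescaling is $4/3$-Lipschitz on $\{\|\cdot\|_N\ge3/4\}$. So flipping one sign moves column $s$ by at most $3|\alpha_s|$ in Euclidean norm. The divergence between neighbors is thus at most $9C^2\epsilon^2/8$, which is below $1/2$ for small $\epsilon$.

Since $v_\omega\perp\theta_t^*$, the rescaling factor of column $t$ does not depend on $\omega$. We may therefore take $\rho^2=\epsilon^2r_t^2/N$, which proves (a).

*(b)* Put $\theta^0=\theta_1^*$, and take the vectors $u_l$ of part (a) with $t=1$. Form $q$ disjoint groups of $m=\lfloor N/(3q)\rfloor$ of them, and let $v_1,\dots,v_q$ be the group sums. Up to rescaling, set

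$$\theta_1^\omega=\theta^0+\frac\epsilon{\sqrt{mJ_1}}\sum_{l=1}^q\omega_lv_l,\qquad\theta_{2+l}=\theta^0+\epsilon v_l\quad(1\le l\le q).$$

Let all other traits, including $\theta_2$, equal $\theta^0$. All traits lie in $\mathcal S_C$ for small $\epsilon$.

The rank is at most $q+1$, so $k\le q+1$. The trait $\theta_1^\omega$ is an exact combination of $\theta_2,\dots,\theta_{q+2}$ with $\|w\|_2\le Kq$, which gives the bound on $r_1$. Only domain 1 depends on $\omega$, and neighbors have divergence at most $C^2\epsilon^2/2$. We may take $\rho^2=\epsilon^2/(NJ_1)$, which proves (b).

*(c)* We use moment matching to find two traits and two item distributions that give the same law to the data.

Let $m+m'=N-1$ with $|m-m'|\le1$. For $0\le\epsilon\le1/2$, let $\vartheta^\epsilon$ have $m$ entries $-1$, $m'$ entries $1$, and last entry $1/2+\epsilon$. An item with slope $a=2\log x$ and intercept zero gives the response pattern $y$ the probability

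$$\frac{x^{\,l+2\epsilon\mathbb 1\{l\text{ odd}\}}}{Z_\epsilon(x)},\qquad l=2y^\top\vartheta^0\in\{-2m,\dots,2m'+1\},$$

where $Z_\epsilon(x)$ is the normalizing constant.

Take equally spaced points $x_1,\dots,x_{2N}$ that span a fixed nondegenerate compact subinterval of $(e^{\sqrt c/2},e^{C/2})$. Let $(w_r)$ solve the Vandermonde system

$$\sum_rw_rx_r^l=\sum_rx_r^{\,l+2\epsilon\mathbb 1\{l\text{ odd}\}},\qquad-2m\le l\le2m'+1.\tag{A.11}$$

Then $|\sum_r(w_r-1)x_r^l|\le\epsilon e^{KN}$ for each $l$. Also,

$$\prod_{r'\ne r}|x_r-x_{r'}|\ge(c_1/N)^{2N-1}(r-1)!\,(2N-r)!\ge e^{-KN}.$$

So the Lagrange basis polynomials of these nodes have coefficients of size at most $e^{KN}$. It follows that $|w_r-1|\le\epsilon e^{K_1N}$ for a constant $K_1$. With $\epsilon=e^{-K_1N}/2$, all $w_r$ are positive.

Draw the items independently. Under $\vartheta^0$, choose $x_r$ with probability proportional to $w_rZ_0(x_r)$. Under $\vartheta^\epsilon$, choose it with probability proportional to $Z_\epsilon(x_r)$. By (A.11), the two laws of a response pattern are proportional, and hence equal. The full data therefore have the same law in the two cases.

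Now standardize $\vartheta^0$ and $\vartheta^\epsilon$, and absorb their means and scales into the item parameters. The means are $O(1/N)$ and the scales are $1+O(1/N)$. So for large $N$, every realization satisfies Assumption 1.

Let $i_+$ and $i_-$ index an entry $1$ and an entry $-1$. The contrast $\theta_N-\frac34\theta_{i_+}-\frac14\theta_{i_-}$ is zero for the first standardized trait and at least $\epsilon/2$ for the second. The two traits are thus at distance at least $\epsilon/(4\sqrt N)$ in $\|\cdot\|_N$.

Under one of the two mixtures, any estimator errs by at least half this distance with probability at least $1/2$. The same then holds for some fixed choice of the items. ∎
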